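# Universal Support Recovery in Unknown Noise: Exact Limits with Exponential Reliability

Claude

*Autonomous unpublished manuscript*

## Chapter 1. Introduction

A sampling system is often built before much is known about the signals it will measure or the noise that will corrupt them. The main theorem of Reeves [1, Theorem 4.1] addresses this situation. A signal with $\Omega n$ non-zero entries is observed through $\rho n$ Gaussian projections in Gaussian noise. The maximum likelihood (ML) estimator, which is told only the sparsity, finds all but a fraction $\alpha$ of the support with probability at least $1-e^{-cn}$, provided that $G(\alpha)>1$ and

$$\rho>\Omega+\max_{a\in[\alpha,1-\Omega]}\frac{2h(\Omega,a)}{\log G(a)+1/G(a)-1}.\tag{1.1}$$

Here $h(\Omega,a)$ is the exponential growth rate of the number of supports at distortion $a$. The function $G(a)$ is a lower bound on the SNR carried by the weakest fraction $a$ of the non-zero entries.

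This raises three questions. How far can the rate (1.1) be lowered? What is the best rate when the noise is not Gaussian? And does an estimator need extra samples in order to be both uninformed and exponentially reliable?

### 1.1 Our Contributions

We let the noise be a Gaussian vector of any positive variance plus an unknown interference vector, which may be deterministic or heavy-tailed. Chapter 2 defines a single-letter distortion curve $D(\rho)$, for which we prove the following.

- **Universality costs no samples.** One estimator, told neither the signal distribution nor the noise distribution, achieves any distortion above the curve with exponentially small error probability (Theorem 4.1). It has one tuning parameter, which only needs to be large. The guarantee holds for individual signal and interference vectors, and it includes worst-case classes with unbounded amplitudes.

- **Below the curve, success is exponentially unlikely.** This holds even for an estimator that knows the entries of the signal and of the interference up to their order (Theorem 3.1). With zero interference, the two theorems replace (1.1) by an exact condition for both the bounded and the Gaussian class of [1].

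- **Fisher information replaces noise power.** For the bounded class, the optimal distortion decays exponentially in $\rho$, at a rate proportional to the Fisher information of the noise. For the ML estimator the rate is limited by the inverse noise power, which can be smaller by any factor (Corollary 4.1).

Like ML, our estimator takes exponential time. For classes with unrestricted amplitudes we assume $\rho>\Omega$, as (1.1) does.

### 1.2 Overview of Related Work

Reeves and Gastpar [2, 3] sharpened (1.1) and the corresponding necessary conditions. Their bounds agree in a scaling sense but do not coincide. Zadik, Polyanskiy and Thrampoulidis [4] improved the bounds for binary signals. For a known i.i.d. prior and Gaussian noise, the error of Bayesian support estimators was predicted by the replica method [2, 5, 6], and in that case our curve has the predicted form.

The replica formula for the mutual information was proved for Gaussian noise in [7, 8], and for general known channels by Barbier et al. [9]. We use the last result as a tool. It concerns averages under known distributions and gives no exponential bound on the support error. Estimation with an unknown prior is studied, with other goals, in [10, 11].

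Several of our devices have precedents. Correlating a withheld column with a residual is the idea of the distilled conditional randomization test [12]; see also [6, 13]. Assessing a fit by injecting known noise goes back at least to Breiman [14]. Lemma B.2 adapts the blowing-up method [15], in the semigroup form of [16], so that the estimator can carry it out on its own data.

## Chapter 2. Problem Setup

This chapter describes the samples, the classes of signals and noise, and the curve $D$.

### 2.1 Sampling Model

We observe

$$y=\Phi x+w+u.\tag{2.1}$$

The matrix $\Phi\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $w\sim\mathcal N(0,\sigma^2I)$ is independent of it, with $\sigma>0$. The signal $x$ and the interference $u$ are fixed, or random and independent of $(\Phi,w)$. The case $u=0$ is the model of [1].

The support $K$ of $x$ has size $k$, with $k/n\to\Omega\in(0,1)$ and $m/n\to\rho\in(0,\infty)$. An estimator is a possibly randomized map from $(y,\Phi,k)$ to a set $\hat K$ of size $k$. Its distortion is $d(K,\hat K)=|K\setminus\hat K|=|\hat K\setminus K|$.

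### 2.2 Signal and Noise Classes

**Definition 2.1.** The *type* of $(x,u)$ is the pair formed by the empirical law of the non-zero entries of $x$ and the empirical law of the entries of $u$. The distance between two laws is the infimum of $\mathbb E\min(|A-A'|,1)$ over couplings. Distances between pairs or tuples are sums over the components.

This distance metrizes weak convergence. A *family* $\mathcal F$ is a set of pairs $(\nu,\pi)$ of laws on $\mathbb R$ with $\nu(\{0\})=0$.

**Definition 2.2.** A family $\mathcal F$ is *regular at* $\rho$ if the following hold.

1. For some $B_0$, every member satisfies $\Omega\,\nu(|a|>B_0)+\rho\,\pi(|a|>B_0)\le\rho-1/B_0$.
2. For each $\xi>0$ there is a $\lambda_0$ such that every pair of laws agreeing with a member on $(-\lambda_0,\lambda_0)$ is within $\xi$ of $\mathcal F$.

The main examples are these.

- A single pair, or any tight family, is regular at every $\rho>0$. No moments are required. This covers i.i.d. amplitudes and interference, and so the Gaussian class $\mathcal G$ of [1].
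- The bounded class $\mathcal B$ of [1] corresponds to all $\nu$ supported on $\{|a|\ge x_{\min}\}$. With any fixed $\pi$, it is regular at every $\rho>\Omega$.
- The class $\mathcal B$ with a fraction $\zeta$ of arbitrary gross errors, meaning $\pi(\{0\})\ge1-\zeta$, is regular when $(1-\zeta)\rho>\Omega$.
- The laws $\nu$ obeying a bounded energy profile $G$ on $[\alpha,1-\Omega]$, as in (1.1), form with any fixed $\pi$ a family that is regular for $\rho>\Omega$. For the second condition, take the mass $\xi$ of largest magnitude below $\lambda_0$ and move it to $\lambda_0$.

### 2.3 The Distortion Curve

Throughout, $Z$ is an independent standard Gaussian variable. For $X\sim P$, let $\mathrm{mmse}_P(s)$ be the minimum mean squared error in estimating $X$ from $\sqrt sX+Z$, and let $I_P(s)=I(X;\sqrt sX+Z)$. Put $P_\nu=(1-\Omega)\delta_0+\Omega\nu$.

For $U\sim\pi$, let $J_\pi(\Delta)$ be the Fisher information of $U+\sqrt\Delta Z$. This function is continuous and strictly decreasing. We set its inverse $J_\pi^{-1}(f)$ to zero when $f\ge J_\pi(0+)$.

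**Definition 2.3.** For $A\sim\nu$, the scalar distortion is

$$\alpha_\nu(s)=\min_{\varphi:\mathbb R\to[0,1]}\max\Big\{1-\mathbb E\varphi(\sqrt sA+Z),\ \tfrac{1-\Omega}{\Omega}\,\mathbb E\varphi(Z)\Big\}.$$

**Definition 2.4.** Let $s^*(\nu,\pi,\rho)$ be the smallest minimizer over $s>0$ of

$$\Psi(s)=\int_1^s\Big[\sigma^2+\mathrm{mmse}_{P_\nu}(t)-J_\pi^{-1}(t/\rho)\Big]dt.\tag{2.2}$$

The distortion curves are

$$D(\nu,\pi,\rho)=\alpha_\nu\big(s^*(\nu,\pi,\rho)\big),\qquad D_{\mathcal F}(\rho)=\sup_{(\nu,\pi)\in\mathcal F}D(\nu,\pi,\rho).$$

By Appendix A, $s^*$ exists and increases with $\rho$, and both curves are non-increasing.

## Chapter 3. Support Recovery: Necessary Conditions

This chapter shows that recovery below the curve fails with overwhelming probability. Section 3.1 states the result, Section 3.2 applies it to classes, and Section 3.3 proves it from the lemmas in the appendices.

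### 3.1 Results

**Theorem 3.1.** *Suppose that $\alpha<D(\nu,\pi,\rho')$ for some $\rho'>\rho$. There is a $c>0$ such that the following holds for all large $n$. Take any $(x,u)$ whose type is within $c$ of $(\nu,\pi)$, and shuffle the entries of $x$ and of $u$ uniformly and independently. Then every estimator, even one that knows $\sigma$ and the unshuffled vectors, satisfies*

$$\mathbb P\{d(K,\hat K)\le\alpha k\}\le e^{-cn}.$$

### 3.2 Discussion

With a uniform support and i.i.d. amplitudes and interference, the type is within $c$ of $(\nu,\pi)$ except with exponentially small probability. The theorem therefore applies to these stochastic classes.

Now consider a permutation-invariant non-stochastic class whose types approximate every member of $\mathcal F$, as those of $\mathcal B$ do. If $\alpha<D_{\mathcal F}(\rho+)$, every estimator has exponentially small success probability on some element of the class.

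### 3.3 Proof of Theorem 3.1

Suppose the theorem is false. Then along a subsequence the types converge to $(\nu,\pi)$, and some estimator succeeds with probability $e^{-o(n)}$. By letting it shuffle rows and columns privately, we may assume that it has this success probability for every arrangement of $(x,u)$.

Choose a continuity point $r\in(\rho,\rho')$ of $s^*(\nu,\pi,\cdot)$, and let $s$ be the value there. Then $\alpha_\nu(s)>\alpha$. Fix $\epsilon\in(0,s)$. Apply Lemma A.2 with rates slightly above and below $r$. It shows that all tuples near $(P_\nu,\pi,\sigma^2,r)$ have all their minimizers within $\epsilon/2$ of $s$.

Let a bar denote clipping to $[-\lambda,\lambda]$. We will choose an integer $L$ large, then $\lambda$ large, and then $t$ small. Consider a reference model with $\lfloor rn\rfloor$ rows, in which the signal $\tilde x$ is i.i.d. $P=P_{\bar\nu}$ and the interference $\tilde u$ is i.i.d. $\bar\pi$.

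**A short message makes recovery likely.** This step uses only the first $m$ rows. With probability $1-o(1)$, there is an arrangement of $(x,u)$ such that $(\bar x,\bar u)$ is within Euclidean distance $o(\sqrt n)$ of $(\tilde x,\tilde u)$ and the two signal supports differ in $o(n)$ places.

In each vector, sort the entries above $\lambda$ within the positions they occupy, and do the same below $-\lambda$. This leaves $(\bar x,\bar u)$ unchanged. The overflow $(x-\bar x,u-\bar u)$ is now determined by its sign pattern, whose limiting fraction of non-zero symbols vanishes as $\lambda\to\infty$.

The decoder draws $\lceil ne^{Ctn}\rceil$ independent $t$-copies $(y',\Phi')$ of its data, as in Lemma B.2. A helper who knows everything sends the sign pattern. The decoder then applies the estimator to each pair

$$\big(y'+\Phi'(x-\bar x)+u-\bar u,\ \Phi'\big).$$

By Lemma B.2, one application succeeds with probability $1-o(1)$, and the helper sends its index.

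Thus a message with at most $e^{\eta n}$ values gives, with probability $1-o(1)$, a set $\hat K$ with at most $\alpha k+o(n)$ errors of each kind. Taking $\lambda$ large and then $t$ small ensures $L\eta\le\epsilon$.

**The decoder knows little about one entry.** Split the columns into $L$ nearly equal blocks. For each block $G$, apply Theorem B.1 with and without the columns in $G$. Evaluating both formulas at a minimizer for the second model gives

$$I(\tilde x_G;y\mid\Phi)=h(y\mid\Phi)-h(y\mid\Phi,\tilde x_G)\le\frac nLI_P(s+\epsilon)+o(n).$$

Let $\mathcal D$ consist of the data, the decoder's randomness and the message. The message adds at most $\eta n$ to the information about each block. Since the entries are independent, a uniformly random index $i$ satisfies

$$I(\tilde x_i;\mathcal D,i)\le I_P(s+\epsilon)+\epsilon+o(1).\tag{3.1}$$

**One scalar carries almost all of this information.** Apply Lemma B.4 with $G=\{i\}$, a small $\theta$, an accuracy $\epsilon_1$, and the list of Lemma B.3. With probability $1-o(1)$, we get $\hat\kappa\ge\sqrt{s-\epsilon}$ and $|\kappa-\hat\kappa|\le2\epsilon_1$. The statistic $v$ is conditionally Gaussian with mean $\kappa\tilde x_i$ and variance $1-O(1/n)$.

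On this event put $a=\sqrt{s-\epsilon}/\hat\kappa$ and $V=av+\sqrt{1-a^2}\,Z$. Let $\epsilon_1\to0$ slowly with $n$. Then $(\tilde x_i,V)$ converges in total variation to $(X,\sqrt{s-\epsilon}\,X+Z)$, where $X\sim P$.

Lower semicontinuity of mutual information gives $I(\tilde x_i;V)\ge I_P(s-\epsilon)-o(1)$. Since $V$ is computed from $(\mathcal D,i)$ and independent randomness, (3.1) and the bound $\mathrm{mmse}_P(t)\le1/t$ yield

$$I\big(\tilde x_i;\mathbf 1\{i\in\hat K\}\,\big|\,V\big)\le\tfrac12\log\frac{s+\epsilon}{s-\epsilon}+\epsilon+o(1).$$

By Pinsker's inequality, the test $\varphi(V)=\mathbb P\{i\in\hat K\mid V\}$ has the same two error probabilities as $\hat K$, up to $O(\sqrt\epsilon)+o(1)$. Hence

$$\alpha_{\bar\nu}(s-\epsilon)\le\alpha+O(\sqrt\epsilon),$$

with a constant independent of $\lambda$. Let $\lambda\to\infty$ and then $\epsilon\to0$. Lemma A.1 gives $\alpha_\nu(s)\le\alpha$, a contradiction. □

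## Chapter 4. Support Recovery: Sufficient Conditions

This chapter shows that the curve is attained without knowledge of the signal or noise laws. Section 4.1 describes the estimator, Sections 4.2 and 4.3 state and discuss the results, and Section 4.4 contains the proofs.

### 4.1 Universal Support Estimation

If a small block of columns is withheld, its contribution to $y$ becomes part of the Gaussian noise. The estimator uses the other columns to find a direction correlated with that noise. Projecting the withheld columns on this direction gives a Gaussian observation of each withheld entry.

Large entries are first reduced by *folding*. Let $W$ be an integer, let $\lambda=W^2$, and take an offset $\tau\in\{\lambda,\dots,2\lambda-1\}$. Define

$$q_\tau(a)=\mathrm{sgn}(a)\,\#\{l\ge1:\tau+l\lambda\le|a|\}.$$

The folded value $a-\lambda q_\tau(a)$ has the sign of $a$ and magnitude at most $\min(|a|,3\lambda)$. Values below $2\lambda$ in magnitude are unchanged, and the others keep magnitude at least $\lambda$. We fold vectors entry by entry.

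Let $B$ be the tuning parameter. A *pilot* is a pair $(\hat x,\hat u)$ that minimizes $\|y-\Phi\hat x-\hat u\|$ among pairs with at most $m-3n/B$ non-zero entries in total. The constants $\theta,W,\eta,L$ below depend only on $(B,\Omega,\rho)$ and are fixed in Section 4.4.2.

**Definition 4.1.** The estimator $\hat K_B$ proceeds as follows.

1. Compute a pilot. Choose the offset $\tau$ for which the fewest pilot entries lie within $2W$ of a jump of $q_\tau$.
2. Split the columns at random into $L$ nearly equal blocks. Give the blocks nearly equal quotas that sum to $k$. Carry out the remaining steps for each block $G$.
3. Put $p=q_\tau(\hat x_G)$, draw $z\sim\mathcal N(0,I_m)$, and form $y'=y-\lambda\Phi_Gp+\theta z$. Compute a second pilot from $(y',\Phi_{G^c})$.
4. For every integer pair $(p',p'')$ within $\ell_1$ distance $\eta n$ of $q_\tau$ of the second pilot, apply the procedure of Lemma B.3 to $(y'-\lambda\Phi_{G^c}p'-\lambda p'',\ \Phi_{G^c})$. Pool the resulting lists of unit vectors.
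5. Let $\psi$ maximize $\langle z,\psi\rangle$ over the pool, and put $v=\sqrt n\,\Phi_G^T\psi$.
6. Among open intervals that leave at least the quota of the $v_i$ outside, take one of largest standard Gaussian measure. Fill the quota with indices whose $v_i$ lie outside it.

### 4.2 Results

**Theorem 4.1.** *Let $\sigma>0$, let $\mathcal F$ be regular at $\rho$, and suppose that $\alpha>D_{\mathcal F}(\rho')$ for some $\rho'<\rho$. For every sufficiently large $B$ there is a $c>0$ such that, for all large $n$ and every $(x,u)$ whose type is within $c$ of $\mathcal F$,*

$$\mathbb P\{d(K,\hat K_B)>\alpha k\}\le e^{-cn}.$$

The theorem follows from a guarantee that refers to no class.

**Theorem 4.2.** *Fix $B\ge\max(\rho+1,4/\rho)$. The constants in Definition 4.1 can be chosen, with $\lambda\ge B$, so that the following holds for some $c>0$ and all large $n$. Suppose that $\sigma^2\in[1/B,B]$ and that at most $m-3n/B$ entries of $(x,u)$ exceed $B$ in magnitude. Let $(\nu_\tau,\pi_\tau)$ be the type of $(x,u)$ folded with offset $\tau$. Then, with probability at least $1-e^{-cn}$,*

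$$\frac{d(K,\hat K_B)}k\le\max_\tau D\Big(\nu_\tau,\pi_\tau,\rho-\frac1B\Big)+\frac1B.$$

**Corollary 4.1.** *For the class $\mathcal B$ with i.i.d. interference of any law $\pi$,*

$$\lim_{\rho\to\infty}\frac1\rho\log\frac1{D_{\mathcal F}(\rho)}=\frac{x_{\min}^2\,J_\pi(\sigma^2)}8.\tag{4.1}$$

*Suppose that $\pi$ has second moment $\sigma_u^2<\infty$. For any estimator invariant under rotations $(y,\Phi)\mapsto(Oy,O\Phi)$, including ML, the corresponding decay rate of the achievable distortion is at most $x_{\min}^2/\big(8(\sigma^2+\sigma_u^2)\big)$.*

### 4.3 Discussion

For the classes of Section 3.2, Theorems 3.1 and 4.1 determine the optimal distortion at every regular rate, apart from the countably many possible jumps of $D_{\mathcal F}$. The error probability is exponentially close to zero above the curve and exponentially close to one below it. Since Theorem 3.1 also applies to ML, the curve lies at or below every ML guarantee for these classes, including those of [1, 2].

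When $u=0$ we have $J_\pi^{-1}(f)=1/f$, and the condition can be solved for $\rho$. Put $s_\nu=\inf\{s:\alpha_\nu(s)\le\alpha\}$. Comparing $\Psi$ on the two sides of $s_\nu$ shows that the curve crosses the level $\alpha$ at

$$\rho^*(\alpha)=\sup_\nu\ \sup_{0<a<s_\nu}\ \inf_{b\ge s_\nu}\ \frac{\int_a^b[\sigma^2+\mathrm{mmse}_{P_\nu}(t)]\,dt}{\log(b/a)}.$$

This expression takes the place of the right side of (1.1).

To see the effect of non-Gaussian noise, let the interference be $\pm a$ with equal probabilities. As $a\to\infty$, $J_\pi(\sigma^2)\to1/\sigma^2$, so (4.1) tends to its value without interference. The rate available to ML tends to zero.

### 4.4 Proofs

#### 4.4.1 The pilot

**Lemma 4.1.** *Suppose that $\Phi$ has at most $n$ columns, the Gaussian noise has positive variance at most $2B$, and at most $m-3n/B$ entries of $(x,u)$ exceed $B$ in magnitude. There is a $C_0=C_0(B,\rho)$ such that, with probability at least $1-e^{-n}$, the pilot is within Euclidean distance $C_0\sqrt n$ of $(x,u)$.*

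*Proof.* Outside probability $e^{-2n}$, we have $\|\Phi\|\le C$ and $\|w\|\le C\sqrt n$. Keeping only the entries of $(x,u)$ that exceed $B$ shows that the minimal residual is $O(\sqrt n)$.

Fix candidate supports $S,T$ for $\hat x,\hat u$, and put $g=(y-\Phi_Sx_S)_{T^c}$. This Gaussian vector is independent of $\Phi_S$. Its dimension is at least $3n/B$, and its covariance is at least $(\|x_{S^c}\|^2/n)I$.

The projection of $\Phi_{T^c,S}$ orthogonal to $g$ is a Gaussian matrix with at least $3n/B-1$ more rows than columns. An $N\times(N-j)$ standard Gaussian matrix has least singular value below $\epsilon(j+1)/(e\sqrt N)$ with probability at most $\epsilon^{j+1}$ [17, Proposition A.3]. Combine this with the Gaussian small-ball bound for $g$. For a large $C$, outside probability $2^{-n-m}e^{-2n}$, the projected matrix has least singular value at least $1/C$, and $\|g\|\ge\|x_{S^c}\|/C$.

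By a union bound, both facts hold for the supports of the pilot. Its residual on $T^c$ is $g+\Phi_{T^c,S}(x_S-\hat x_S)$. Projecting orthogonally to $g$ gives $\|x_S-\hat x_S\|=O(\sqrt n)$. It follows in turn that $\|g\|$, $\|x_{S^c}\|$ and $\|\hat u-u\|$ are $O(\sqrt n)$. □

Call an offset *good* if every vector within $C_0\sqrt n$ of $(x,u)$ has $q_\tau$ within $\ell_1$ distance $\eta n$ of $q_\tau(x,u)$. This is a deterministic property. We take $\eta=C_1/W$ for a suitable $C_1(B,\rho)$, and claim that the offset of Step 1 is good on the event of Lemma 4.1.

Different offsets have disjoint sets of integer jumps. So at most $(4W+1)(n+m)/W^2$ pilot entries are within $2W$ of a chosen jump, and $O(n/W)$ true entries are within $W$ of one. Perturbations of size at most $W$ change $q_\tau$ only at these entries, and by at most one. A perturbation of size $\delta>W$ changes it by at most $2\delta^2/W^2$. Summing proves the claim.

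#### 4.4.2 Proof of Theorem 4.2

**Choice of constants.** The order of the choices matters.

1. Let $\xi$ be given by Lemma A.2 for $M=2B$ and rate gap $1/(2B)$. Take $\theta^2=\min(\xi/4,1/(2B))$. Take $\epsilon\le\Omega(1-\Omega)^2/(20B)$ so small that $\sqrt{s+\xi}-3\epsilon\ge\sqrt s$ for all $s\le4B^2$.
2. Take $W\ge B$ so large that $\sqrt\eta\le\epsilon$ and two counting bounds hold. The $\ell_1$ ball of radius $\eta n$ in $\mathbb Z^{n+m}$ has at most $e^{\epsilon^2\theta^2n/8}$ points. The ball of radius $\sqrt\eta N$ in $\mathbb Z^N$ has at most $e^{\epsilon^2N/16}$ points.
3. Use Lemma B.3 with $M=3\lambda$, $\rho'=\rho-1/(2B)$ and list size $e^{\epsilon^2\theta^2n/8}$.
4. Take $L$ large in terms of all the preceding constants.

We use Hoeffding's inequality for sampling without replacement. Outside an exponentially small event, for every offset, block and interval, the fraction of the block's folded signal entries in the interval is within $\epsilon$ of its $P_{\nu_\tau}$ probability. Condition on such a partition.

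**One block with fixed inputs.** Fix a good offset $\tau$, a block $G$, and a deterministic integer vector $p$ satisfying

$$\|p-q_\tau(x_G)\|_1\le\sqrt\eta\,|G|,\qquad\|x_G-\lambda p\|^2\le\theta^2n.\tag{4.2}$$

Run Steps 3–6 with this $\tau$ and $p$. Write $x^\circ=x_G-\lambda p$, $s=s^*(\nu_\tau,\pi_\tau,\rho-1/B)$ and $D=\alpha_{\nu_\tau}(s)$.

The data $(y',\Phi_{G^c})$ follow (2.1) with Gaussian noise $w+\Phi_Gx^\circ+\theta z$. Its variance is within $\xi/2$ of $\sigma^2$. By Lemma 4.1 and goodness, Step 4 includes the deterministic pair $q_\tau(x_{G^c},u)$, except with probability $e^{-n}$.

For that pair, the signal and interference passed to Lemma B.3 are the folded ones, which are bounded by $3\lambda$. For large $L$ and $n$, the empirical measure of this signal is within $\xi/2$ of $P_{\nu_\tau}$. The tuples involved are $2B$-admissible, by the hypothesis on large entries. Lemmas A.2 and B.3 therefore put a vector of score at least $\sqrt{s+\xi}$ in the pool.

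Lemma B.4 now gives $\kappa\ge\sqrt s$, outside total probability $e^{-c_1n}$, where $c_1>0$ does not depend on $L$. It also shows that, given $\kappa$, the density of $v$ is at most $\sqrt2$ times that of $\mathcal N(\kappa x^\circ,I)$.

**The interval rule.** The vector $x^\circ$ differs from the folded block in at most $\epsilon|G|$ places. The map $a\mapsto\mathbb P\{\kappa a+Z\in\Gamma\}$ is unimodal for each interval $\Gamma$, so its average over the folded block is within $\epsilon$ of its mean under $X\sim P_{\nu_\tau}$.

Apply Hoeffding's inequality on a grid of quantiles of mesh $\epsilon/4$. Outside probability $C_\epsilon e^{-\epsilon^2|G|/8}$, every interval $\Gamma$ satisfies

$$\frac{\#\{i\in G:v_i\notin\Gamma\}}{|G|}\ge\mathbb P\{\kappa X+Z\notin\Gamma\}-3\epsilon,\tag{4.3}$$

$$\frac{\#\{i\in G\setminus K:v_i\notin\Gamma\}}{|G|}\le(1-\Omega)\mathbb P\{Z\notin\Gamma\}+3\epsilon.\tag{4.4}$$

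Take the interval of Lemma A.1 at $\kappa^2\ge s$. It satisfies $\mathbb P\{\kappa X+Z\notin\Gamma\}=\Omega$ and $(1-\Omega)\mathbb P\{Z\notin\Gamma\}\le\Omega D$. Shrink it until the latter quantity has grown by $4\epsilon$. This is possible because $D\le1-\Omega$.

By (4.3), the smaller interval is allowed in Step 6. The selected interval has at least as much Gaussian measure. By (4.4), the block contributes at most $(\Omega D+7\epsilon)|G|$ false detections.

**Union bound.** For each block and offset, at most $e^{\epsilon^2|G|/16}$ vectors satisfy (4.2). For large $L$, the quantity

$$\lambda L\,e^{\epsilon^2|G|/16}\big(e^{-c_1n}+C_\epsilon e^{-\epsilon^2|G|/8}\big)$$

is exponentially small. The bound on false detections therefore also holds for the data-dependent choices of $\tau$ and $p$, in every block where (4.2) is satisfied.

By goodness, the blocks that violate the first part of (4.2) contain at most $\sqrt\eta\,n$ columns. Since $\|x-\lambda q_\tau(\hat x)\|\le(3\lambda+C_0)\sqrt n$, at most $(3\lambda+C_0)^2/\theta^2\le\epsilon L$ blocks violate the second part. In total,

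$$d(K,\hat K_B)\le(\Omega D+9\epsilon+o(1))\,n\le(D+1/B)\,k.\qquad\square$$

#### 4.4.3 Proof of Theorem 4.1

By monotonicity we may take $\rho'$ close to $\rho$. Let $c$ be small and $B$ large. The first regularity condition gives the hypothesis of Theorem 4.2. It also makes all members of $\mathcal F$ and all folded types $M$-admissible at rates in $[\rho',\rho]$, with $M$ independent of $B$.

Fix $\xi>0$, take $\lambda_0$ from Definition 2.2, and let $B\ge\lambda_0+1$. Couple an entry $A'$ of the actual type with a variable $A$ from a nearby member. Replace $A$ by the folded value of $A'$ whenever $|A|\ge\lambda_0$ and $|A'|\ge\lambda_0+1$. The resulting laws agree with the member on $(-\lambda_0,\lambda_0)$, and they are within $2c$ of the folded type. Hence each folded type is within $2\xi+2c$ of some $(\nu,\pi)\in\mathcal F$.

For small $\xi,c$ and large $B$, Lemma A.2 gives

$$s^*(\nu_\tau,\pi_\tau,\rho-1/B)\ge s^*(\nu,\pi,\rho').$$

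The right side stays in a fixed compact subset of $(0,\infty)$. By Lemma A.1, the bound of Theorem 4.2 thus exceeds $D_{\mathcal F}(\rho')$ by an arbitrarily small amount, and can be made less than $\alpha$. □

#### 4.4.4 Proof of Corollary 4.1

Stationarity in (2.2) gives $s^*=\rho J_\pi(\sigma^2+\mathrm{mmse}_{P_\nu}(s^*))$. By Lemma A.2, $s^*/\rho$ is bounded away from zero for $\rho\ge1$, uniformly in $\nu$. Since $\mathrm{mmse}(s^*)\le1/s^*$, we get $s^*/\rho\to J_\pi(\sigma^2)$ uniformly.

Put $Q=\mathbb P\{Z>\sqrt s\,x_{\min}/2\}$. Thresholding the magnitude at $\sqrt s\,x_{\min}/2$ gives $\alpha_\nu(s)\le2Q/\Omega$. For $\nu=\delta_{x_{\min}}$, every test has an error probability of at least $Q$, so $\alpha_\nu(s)\ge(1-\Omega)Q$. This proves (4.1).

For an invariant estimator and a shuffled signal, the success probability is a function $f(\|u\|)$. Shifting $w$ and applying Cauchy–Schwarz gives $f(a)^2\le f(b)\,e^{(a-b)^2/\sigma^2}$. Take $a=\sigma_u\sqrt m+o(\sqrt n)$, and average over typical norms $b$ of a $\mathcal N(0,\sigma_u^2I)$ vector. Then $f(a)^2$ is at most $e^{o(n)}$ times the success probability in purely Gaussian noise of variance $\sigma^2+\sigma_u^2$. Theorem 3.1 and (4.1) for that noise complete the proof. □

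## Chapter 5. Conclusions and Future Work

With a Gaussian sampling matrix, an exponentially reliable estimator that knows neither the signal law nor the noise law reaches the same limit as one that knows both.

Several questions remain. We have shown that the exponents on both sides of the curve are positive, but have not determined them. Our sufficient condition does not treat unrestricted amplitudes at rates $\rho\le\Omega$. The proofs also depend on the Gaussian law of $\Phi$, and they give no efficient algorithm.

## Appendix A. Facts about the Scalar Channel

Write $V=V_s=\sqrt sX+Z$, and take $V_a$ to be a degraded version of $V_b$ when $a<b$. The following identities hold for every input law [18, 19]:

$$s\,\mathrm{mmse}(s)=\mathbb E\,\mathrm{Var}(Z|V)\le1,\qquad \mathrm{mmse}'(s)=-\mathbb E[\mathrm{Var}(X|V)^2],$$

$$\int_a^b\mathrm{mmse}(t)\,dt=2I(X;V_b\mid V_a),\qquad J_\pi(1/s)=s-s^2\,\mathrm{mmse}_\pi(s).$$

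In particular,

$$0<J_\pi(\Delta)\le\frac1\Delta,\qquad -\frac4{\Delta^2}\le J_\pi'(\Delta)=-\frac{\mathbb E[(1-\mathrm{Var}(Z|V))^2]}{\Delta^2}<0.\tag{A.1}$$

**Lemma A.1.** *The quantities $\mathrm{mmse}_P(s)$, $J_\pi(s)$ and $\alpha_\nu(s)$ are uniformly continuous in the law, uniformly for $s$ in compact subsets of $(0,\infty)$. The function $\alpha_\nu$ is continuous, non-increasing and at most $1-\Omega$. For each $s>0$, some open interval $\Gamma$ satisfies*

$$\mathbb P\{\sqrt sA+Z\in\Gamma\}=\tfrac{1-\Omega}\Omega\,\mathbb P\{Z\notin\Gamma\}=\alpha_\nu(s).$$

*Proof.* Suppose two laws are at distance less than $\delta<1$. The channels can be coupled so that $V=V'$ and $|Z-Z'|\le\sqrt{s\delta}$, except with probability $\sqrt\delta+\sqrt{s\delta}$. This proves continuity of $\alpha_\nu$ in the law, and continuity in $s$ follows by scaling $\nu$.

Clipping $\mathbb E[Z|V]$ to $[-T,T]$ raises its mean squared error by at most $\mathbb E(|Z|-T)_+^2$. Under the coupling, the clipped rule has nearly the same error in both channels. This proves the claims for $\mathrm{mmse}$ and $J$.

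Monotonicity follows by adding noise, and the constant test $\varphi=\Omega$ gives the bound $1-\Omega$. The likelihood ratio $\mathbb E\exp(\sqrt sAv-sA^2/2)$ is strictly convex in $v$, so the Neyman–Pearson tests accept on intervals. Choose the level that equalizes the two terms in Definition 2.3. □

We also use measures $\mu=\beta P$ of mass $\beta\in[1/2,1]$. For these, put $\mathrm{mmse}_\mu=\beta\,\mathrm{mmse}_P$ and $I_\mu=\beta I_P$, and measure distances on the pair $(\beta,P)$. The potential of a tuple $(\mu,\pi,\Delta,r)$ is (2.2) with $\mu,\Delta,r$ in place of $P_\nu,\sigma^2,\rho$. The tuple is *$M$-admissible* if

$$\Delta,r\in[1/M,M],\qquad\mu(|a|>M)+r\,\pi(|a|>M)\le r-1/M.$$

Every fixed tuple has a neighborhood that is admissible for some $M$.

**Lemma A.2.** *For $M$-admissible tuples the following hold.*

1. *Minimizers exist and lie in $[s_0,M^2]$, where $s_0=s_0(M)>0$.*
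2. *The smallest minimizer divided by $r$ is non-decreasing in $r$.*
3. *For each $\delta>0$ there is a $\xi=\xi(M,\delta)>0$ with the following property. If two tuples have their first three components within $\xi$, and $r_2\ge r_1+\delta$, then every minimizer for the second exceeds every minimizer for the first by at least $\xi$.*

*Proof.* Conditioning on whether $|X|>M$ in the mutual information identity gives

$$\int_a^b\mathrm{mmse}_\mu(t)\,dt\le\mu(|X|>M)\log(b/a)+M^2b+2\log2.$$

The same inequality holds for $\pi$. For $a<1$, comparing areas under $J_\pi$ and its inverse then gives

$$\int_a^1J_\pi^{-1}(t/r)\,dt\ge\int_r^{r/a}\big(rJ_\pi(t)-a\big)dt\ge r\,\pi([-M,M])\log(1/a)-C_M.$$

Hence $\Psi(a)\ge M^{-1}\log(1/a)-C_M'$, while $\Psi(1)=0$. Also $\Psi'(s)\ge\Delta-r/s>0$ for $s>M^2$. This proves the first part.

The function $f\mapsto\Psi(rf)/r$ has derivative $\Delta+\mathrm{mmse}_\mu(rf)-J_\pi^{-1}(f)$, which is non-increasing in $r$. This proves the second part.

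For the third part, let $\Psi_r$ be the potential of the first tuple with its rate changed to $r$. Let $b$ minimize $\Psi_{r_1}$, and put $r=r_1+\delta/2$ and $\zeta=s_0\delta/(4M)$. By the preceding monotonicity, $\Psi_r$ has a minimizer $b'\ge br/r_1\ge b+2\zeta$.

Stationarity at $b'$ gives $J_\pi^{-1}(t/r)\ge\Delta$ for $t\le b'$. So (A.1) shows that, for all $a\le b+\zeta$,

$$\Psi_{r_2}(a)-\Psi_{r_2}(b')\ge\int_a^{b'}\big[J_\pi^{-1}(t/r_2)-J_\pi^{-1}(t/r)\big]dt\ge\frac{\zeta s_0\Delta^2}4\Big(\frac1r-\frac1{r_2}\Big).$$

The right side is bounded below by a positive constant depending only on $(M,\delta)$.

For small $\xi$, passing to the second tuple changes increments of the potential on $[s_0,M^2]$ by less than this constant. This follows from Lemma A.1. For the inverse term, note that within a bounded rectangle the area between two inverse graphs equals the area between the original graphs. Thus the second tuple has no minimizer in $[s_0,b+\zeta]$, and we take $\xi\le\zeta$. □

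## Appendix B. Estimating the Direction of the Noise

In this appendix $\Phi$ has $n'\in[n/2,n]$ columns, still with $\mathcal N(0,1/n)$ entries, and $w$ has variance $\Delta$. A model $(x,u,\Delta)$ is *$M$-bounded* if all entries of $x$ and $u$ are at most $M$ in magnitude and $\Delta\in[1/M,M]$. The *score* of a unit vector $\psi$ is $\langle w,\psi\rangle/(\Delta\sqrt n)$.

**Theorem B.1** (Barbier et al. [9, Theorem 1], additive channel). *Let $x$ and $u$ be independent, with i.i.d. entries of bounded laws $P$ and $\pi$, where $P$ is not a point mass. If $n'/n\to\beta$ and $m/n\to\rho$, then the differential entropy satisfies*

$$\frac2nh(y\mid\Phi)\to\min_{s>0}\Big\{2\beta I_P(s)+\Delta s+\sup_{a>0}\big[2\rho\,h(U+\sqrt aZ)-sa\big]\Big\}.$$

Up to a constant, the expression in braces is the potential of $(\beta P,\pi,\Delta,\rho)$. After rescaling the columns, [9] gives the limit as the least value of $2\beta I_P(s)+2\rho\,h(U+\sqrt{\Delta+E}\,Z)-sE$ over its stationary pairs $(s,E)$. These pairs correspond to the stationary points of the expression in braces, with equal values.

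A *$t$-copy* of the data is

$$y'=y+\sqrt t\,z,\qquad\Phi'=\sqrt{1-t}\,\Phi+\sqrt t\,\tilde\Phi,$$

where $z$ is a fresh standard Gaussian vector and $\tilde\Phi$ is a fresh matrix distributed as $\Phi$.

**Lemma B.2.** *There is a $C=C(M,\rho)$ such that the following holds for small $t>0$ and large $n$. Let $(x,u,\Delta)$ and $(x',u',\Delta')$ be $M$-bounded, with $\|x-x'\|,\|u-u'\|\le t\sqrt n$ and $|\Delta-\Delta'|\le t$. Let $f$ be a $[0,1]$-valued function of the data whose mean in the primed model is at least $e^{-t^2n}$. Then in the unprimed model, with probability at least $1-e^{-t^2n}$, a $t$-copy satisfies*

$$\mathbb E[f(y',\Phi')\mid y,\Phi]\ge e^{-Ctn}.$$

*Proof.* We can write $\Phi=\sqrt{1-t}\,\Phi'+\sqrt t\,\Phi''$ with $\Phi''$ independent of $\Phi'$. So the copy follows the model with signal $\sqrt{1-t}\,x$, interference $u$ and variance $\Delta_2=\Delta+t+t\|x\|^2/n$.

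Put $b=2\Delta_2-\Delta'-2\|x'-\sqrt{1-t}\,x\|^2/n$. A Gaussian integral shows that the likelihood ratio of the primed model to the law of the copy has second moment

$$\Big(\frac{\Delta_2^2}{\Delta'b}\Big)^{m/2}\exp\frac{\|u-u'\|^2}b=e^{O(t^2n)}.$$

Here we used $\Delta'(2\Delta_2-\Delta')=\Delta_2^2-(\Delta_2-\Delta')^2$.

Regard the conditional expectation in the lemma as a function $g$ of the standard Gaussian vector $\omega=(\sqrt n\,\Phi,w/\sqrt\Delta)$. By Cauchy–Schwarz, $\mathbb Eg\ge e^{-O(t^2n)}$. The set $\{g\ge\mathbb Eg/2\}$ has probability at least $\mathbb Eg/2$. By Gaussian concentration, $\omega$ is within $O(t\sqrt n)$ of a point $\omega_0$ of this set, except with probability $e^{-t^2n}$.

Given $\omega$, the pair $(y',\sqrt n\,\Phi')$ is Gaussian with covariance $tI$, and its mean is an $O(1)$-Lipschitz function of $\omega$. A second use of Cauchy–Schwarz gives

$$g(\omega)\ge g(\omega_0)^2\exp\big(-O(\|\omega-\omega_0\|^2/t)\big)\ge e^{-Ctn}.\qquad\square$$

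**Lemma B.3.** *Fix $M$, $\gamma>0$ and $0<\rho'<\rho$. There are a $c>0$ and a randomized procedure that maps $(y,\Phi)$ to at most $e^{\gamma n}$ unit vectors, with the following property for large $n$. For any $M$-bounded model, let $s$ be the smallest minimizer for the tuple*

$$\Big(\tfrac1n\sum_i\delta_{x_i},\ \tfrac1m\sum_j\delta_{u_j},\ \Delta,\ \rho'\Big).$$

*Then, with probability at least $1-e^{-cn}$, some listed vector has score at least $\sqrt s$.*

*Proof.* Fix a small $t$. Take a finite net of triples $(P',\pi',\Delta')$, with non-degenerate laws on $[-M,M]$ and $\Delta'\in[1/M,M]$. Its mesh, in the quadratic Wasserstein distance for the laws, is a small multiple of $t$.

For each net point, let $\psi_0(y,\Phi)$ be the unit vector along $\mathbb E[w\mid y,\Phi]$ in the corresponding i.i.d. model. The list consists of $\pm\psi_0(y',\Phi')$ for all net points and for $\lceil ne^{Ctn}\rceil$ independent $t$-copies. For small $t$ it has the required size.

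Consider the net point nearest to the actual model, and work in its i.i.d. model. De Bruijn's identity and Jensen's inequality give

$$\mathbb E[\mathrm{score}(\psi_0)^2]\ge\frac{\mathbb E\|\mathbb E[w\mid y,\Phi]\|^2}{n\Delta'^2}=\frac2n\,\frac{\partial}{\partial\Delta'}h(y\mid\Phi).$$

The entropy is concave in the variance, so the derivative is at least the difference quotient over $[\Delta',\Delta'+t]$. By Theorem B.1, the normalized quotient has a limit at least as large as any minimizer at variance $\Delta'+t$ and rate $\rho$.

Lemma A.2 therefore bounds the mean squared score below by $s+\xi-o(1)$, with $\xi>0$ independent of small $t$. The error term is uniform: from any sequence of models we can extract a subsequence with a constant net point and convergent $n'/n$.

The score has a bounded fourth moment, so its square exceeds $s+\xi/2$ with probability bounded away from zero. Empirical laws converge. Hence the same is true conditionally on some realization $(x',u')$ whose empirical laws are close to the net point. This conditional probability is unchanged by reordering $x'$ or $u'$, so we may assume that $\|x-x'\|,\|u-u'\|\le t\sqrt n$.

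Return to the actual model. By Lemma B.2, except with exponentially small probability, some copy satisfies

$$|\langle y'-\Phi'x'-u',\ \psi_0(y',\Phi')\rangle|\ge\Delta'\sqrt{n(s+\xi/2)}.$$

The vector $y'-\Phi'x'-u'-w$ is $u-u'$ plus a centered Gaussian vector with independent entries of variance $O(t)$. Its norm is $O(\sqrt{tn})$ for all copies, except with probability $e^{-n}$. One of the two signs then has score at least $\sqrt{s+\xi/2}-O(\sqrt t)\ge\sqrt s$. □

**Lemma B.4.** *In model (2.1), fix a set $G$ with $\|x_G\|^2\le\theta^2n$, where $0<\theta\le\sigma$. Draw $z\sim\mathcal N(0,I_m)$. Suppose that a list of at most $e^{\epsilon^2\theta^2n/4}$ unit vectors is computed from $(y+\theta z,\Phi_{G^c})$ and independent randomness. Let $\kappa_{\max}$ be its largest score with respect to the noise $w+\Phi_Gx_G+\theta z$.*

*Let $\psi$ maximize $\langle z,\psi\rangle/(\theta\sqrt n)$ over the list, let $\hat\kappa$ be the maximum, and put $v=\sqrt n\,\Phi_G^T\psi$. There is a random variable $\kappa$ such that, given $(\kappa,\hat\kappa)$,*

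$$v\sim\mathcal N\Big(\kappa x_G,\ I-\frac{x_Gx_G^T}{n\sigma^2+\|x_G\|^2}\Big).$$

*Except with probability $4e^{-\epsilon^2\theta^2n/4}$, we have $|\kappa-\hat\kappa|\le2\epsilon$ and $\kappa\ge\kappa_{\max}-3\epsilon$.*

*Proof.* Put $w_0=w+\Phi_Gx_G$ and $w_1=w_0+\theta z$, with variances $\Delta_0$ and $\Delta_1$. Define $\kappa=\langle w_0,\psi\rangle/(\Delta_0\sqrt n)$.

Condition on $w_0$, $z$, $\Phi_{G^c}$ and the auxiliary randomness. This fixes $\psi$, $\kappa$ and $\hat\kappa$. The rows of $\Phi_G$ are then independent and Gaussian. Row $j$ has mean $w_{0,j}x_G/(n\Delta_0)$ and covariance $n^{-1}\big(I-x_Gx_G^T/(n\Delta_0)\big)$. This gives the law of $v$.

The Gaussian vectors $z/\theta-w_1/\Delta_1$ and $w_0/\Delta_0-w_1/\Delta_1$ are independent of $(w_1,\Phi_{G^c})$, and hence of the list. Each has covariance at most $\theta^{-2}I$. By a union bound, outside the stated probability, both have inner product at most $\epsilon\sqrt n$ in magnitude with every listed vector. The two inequalities follow. □

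## Bibliography

[1] G. Reeves, "Sparse signal sampling using noisy linear projections," Tech. Rep. UCB/EECS-2008-3, University of California, Berkeley, 2008.

[2] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] G. Reeves and M. Gastpar, "Approximate sparsity pattern recovery: Information-theoretic lower bounds," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] I. Zadik, Y. Polyanskiy, and C. Thrampoulidis, "Improved bounds on Gaussian MAC and sparse regression via Gaussian inequalities," in *Proc. IEEE ISIT*, 2019.

[5] A. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] T. Ahn, L. Lin, and S. Mei, "Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control," arXiv:2211.02778.

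[7] G. Reeves and H. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524.

[8] J. Barbier, M. Dia, N. Macris, and F. Krzakala, "The mutual information in random linear estimation," arXiv:1607.02335.

[9] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, vol. 116, 2019; full version arXiv:1708.03395.

[10] J. Zhu, D. Baron, and M. Duarte, "Recovery from linear measurements with complexity-matching universal signal estimation," arXiv:1204.2611.

[11] Z. Fan, Y. Shen, H. Wang, and Y. Wu, "Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity," arXiv:2608.16771.

[12] M. Liu, E. Katsevich, L. Janson, and A. Ramdas, "Fast and powerful conditional randomization testing via distillation," arXiv:2006.03980.

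[13] M. Celentano, A. Montanari, and Y. Wei, "The Lasso with general Gaussian designs with applications to hypothesis testing," arXiv:2007.13716.

[14] L. Breiman, "The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error," *J. Amer. Statist. Assoc.*, vol. 87, 1992.

[15] R. Ahlswede, P. Gács, and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrsch. Verw. Gebiete*, vol. 34, 1976.

[16] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, 2019.

[17] N. Halko, P.-G. Martinsson, and J. Tropp, "Finding structure with randomness," *SIAM Review*, vol. 53, 2011.

[18] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[19] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.
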